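# Buffered tree codes for streaming source coding with side information: exact cutoff rates of stack decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete memoryless source is streamed at a fixed rate, over a noiseless link or a discrete memoryless channel, to a stack decoder that has side information. Palaiyanur and Sahai showed that random tree codes attain the random coding exponent with delay. They also bounded the $\gamma$th moment of computation, for $\gamma\le1$, at bit rates above $E_{si}(\gamma)/\gamma$.

Here the length of a branch may depend on its source symbol, and branches wait in a buffer. For every $\gamma>0$ and every prescribed tail exponent of the waiting time, we determine the threshold rate for a bounded $\gamma$th moment. The converse covers tree codes with deterministic branch lengths and stack decoders whose metrics do not look ahead. With no waiting, the threshold is $E_{si}(\gamma)/\gamma$, as conjectured, although the conjectured range of biases is too wide. With waiting allowed, it is the source entropy minus an Augustin information.

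Unless a certain tilt of the source preserves its marginal, the second threshold is strictly smaller, and buffered codes strictly improve the random coding exponent with delay whenever it is positive. Under a nondegeneracy condition, we also find the exact tradeoff among rate, computation and error exponent for small error exponents.

## I. Introduction

This paper concerns real-time transmission of a source $U$ to a decoder that observes correlated side information $V$. Slepian and Wolf [2] showed that any rate above $H(U|V)$ suffices. In the streaming setting, sequential random binning makes the error probability decay with delay at Gallager's random coding exponent [3], [4].

Palaiyanur and Sahai [1] obtained this exponent with a stack decoder. For $\gamma\le1$, they proved that the $\gamma$th moment of its computation is bounded when $R>E_{si}(\gamma)/\gamma$. They also extended both results to noisy channels. They conjectured the computation theorem for $\gamma>1$ and listed the converses as open.

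More is known without side information, as Table I shows. For the error exponent with delay, Chang and Sahai [5] solved the noiseless problem in which the encoder also sees $V$. They gave an upper bound when it does not. For general sources with side information at the decoder only, we know of no published improvement on the exponents of [1], [4].

| | Channel coding | Sources without side information | Sources with side information |
|---|---|---|---|
| Bounded moments | all $\gamma$ [7]–[9] | $\gamma=1$ [6]; $\gamma\le1$ [1] | $\gamma\le1$ [1]; all $\gamma$, Theorem 2 |
| Converse | [10], [11] | [12] | Theorem 3 |

*Table I. Results on the computation of sequential decoders.*

We keep the fixed-rate channel and the two performance measures of [1], but let different source symbols occupy the channel for different lengths of time. The encoder cannot tell when $V$ is atypical. It can, however, tell when $U$ is atypical, and it then sends more parity while later symbols wait. In both theorems of [1], this replaces $E_{si}(\rho)$ by a function $E_{si}(\rho,\alpha)\le E_{si}(\rho)$, where $\alpha$ is the tail exponent of the waiting time. For computation, this function is the best possible in the class of systems defined in Section II.

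Several ingredients come from earlier work.

- Buffered variable-length source coding appears in [14] and [5]. The Fano metric for variable-length codes is due to Massey [15].
- In block Slepian–Wolf coding, rates that depend on the source type improve error exponents [16], [18]. Merhav [17] uses additive rate functions, as we do.
- Our bounding method starts from that of Jelinek [13] and [1]. The converse builds on the guessing arguments of Arikan [11] and Arikan and Merhav [12].

Section II describes the problem and the scheme, and Section III states the results. Section IV gives examples and Section V concludes. The proofs are in the appendix.

## II. Sequential data compression with side information

### A. Problem definition

Logarithms are to base 2. The pairs $(U_i,V_i)$ are IID with law $Q$ on a finite set $\mathcal U\times\mathcal V$, and pair $i$ appears at time $i$. We assume that both marginals are positive and that $H(U|V)>0$.

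A discrete memoryless channel $W$ with finite alphabets and positive capacity is used $\lambda>0$ times per source symbol. Use $j$ occurs at time $\lceil j/\lambda\rceil$, and its input may depend on the source symbols seen by then. A noiseless link of rate $R$ is the binary identity channel with $\lambda=R$. At time $t$ the decoder knows $V_1^t$ and the channel outputs $Y_1^{\lfloor\lambda t\rfloor}$. As in [1], probabilities include any randomness in the code.

**Definition 1.** Let $\hat U_1^n(t)$ be the estimate of $U_1^n$ at time $t$, and put
$$P_e(d)=\sup_n\Pr\{\hat U_1^n(n+d)\ne U_1^n\}.$$
The *error exponent with delay* is $\liminf_{d\to\infty}-d^{-1}\log P_e(d)$.

Finite strings $w$ over $\mathcal U$ are the nodes of a tree, and $|w|$ denotes depth.

**Definition 2.** The incorrect subtree $\mathcal C_i$ consists of the nodes that first differ from the source sequence in position $i$. Let $N_i$ be the number of its nodes that the decoder ever examines. The $\gamma$th moment of computation is *bounded* if $\sup_i\mathbb E N_i^\gamma<\infty$.

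### B. Buffered tree codes with a stack decoder

**Definition 3.** A *sequential system* has three parts.

1. A deterministic *clock* $T(w)\in[|w|,\infty)$, zero at the root and nondecreasing along paths. Put $J(w)=\lfloor\lambda T(w)\rfloor$.
2. *Labels*, chosen independently of the source and the channel noise. The branch from $w$ to $wu$ carries the channel inputs $x_j$ for $J(w)<j\le J(wu)$. A label may be empty.
3. A *metric* $\Gamma(w)\in[-\infty,\infty)$, determined by the code, $w$, $V_1^{|w|}$ and $Y_1^{J(w)}$.

The encoder sends the labels along the true path. This is causal, since $j>J(w)$ implies $j>\lambda|w|$.

The decoder's stack initially holds the root. It is sorted by metric, with the largest on top and ties broken by a fixed order on nodes. At time $t$ the decoder proceeds as follows.

1. Let $w$ be the top node. If $T(wu)\le t$ for all $u$, replace $w$ by its children and repeat. These children count as examined.
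2. Otherwise output $w$. An output shorter than $n$ counts as an error in $U_1^n$.

The quantity $T(U_1^n)-n$ is a waiting time. Put
$$P_b(d)=\sup_n\Pr\{T(U_1^n)>n+d\}.$$
The system is *stable* if $P_b(d)\to0$. Its *buffer exponent* is $\liminf_{d\to\infty}-d^{-1}\log P_b(d)$. The output at time $t$ has clock at most $t$, so
$$P_b(d)\le P_e(d).\tag{1}$$

### C. The random coding scheme

Choose *service times* $\tau:\mathcal U\to(0,\infty)$ and set
$$T(wu)=\max\{T(w)+\tau(u),\ |w|+1\}.\tag{2}$$
Draw all label symbols independently from an input law $\beta$. Let $P(y)=\sum_x\beta(x)W(y|x)$, and discard outputs with $P(y)=0$. For a *bias* $G$, use the metric
$$\Gamma(w)=\sum_{k=1}^{|w|}\log Q(w_k|V_k)+\sum_{j=1}^{J(w)}\Big[\log\frac{W(Y_j|x_j)}{P(Y_j)}+\frac G\lambda\Big],\tag{3}$$
where the $x_j$ lie on the path to $w$. The choice $G=0$ is the Fano metric. Branch lengths need not be transmitted, because each hypothesis determines its own.

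For $\tau\equiv1$ and integer $\lambda$, this is the scheme of [1]. On a noiseless link we take $\beta$ uniform, and the bias used in [1] for that case is $G_0=G+R$.

For $0<\alpha<\infty$, call $\tau$ *$\alpha$-admissible* if $\tau\equiv1$ or
$$\kappa\triangleq\sum_uQ(u)2^{\alpha(\tau(u)-1)}<1.$$
Only $\tau\equiv1$ is $\infty$-admissible. By Jensen's inequality, admissibility persists when $\alpha$ is decreased, and it implies $\mathbb E\tau(U)\le1$.

By (2), $T(U_1^n)-n=\max_{0\le k\le n}\sum_{l=k+1}^n(\tau(U_l)-1)$. For finite $\alpha$, an $\alpha$-admissible $\tau$ therefore satisfies
$$\sup_n\mathbb E\,2^{\alpha(T(U_1^n)-n)}<\infty,\tag{4}$$
because the expectation is either 1 or at most $\sum_{k\ge0}\kappa^k$. In particular, the buffer exponent is at least $\alpha$.

## III. Main results

### A. Functions of interest

Gallager's channel function is
$$E_0(\rho)=-\log\sum_y\Big(\sum_x\beta(x)W(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho}.$$
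It is concave, with $E_0(0)=0$ and $E_0'(0)=I(\beta,W)$ [20]. Let $E_0^*(\rho)$ be its maximum over $\beta$. On a noiseless link, $E_0(\rho)=E_0^*(\rho)=\rho$.

For $f:\mathcal U\to\mathbb R$, define
$$\Psi(\rho,f)=\log\sum_v\Big(\sum_u\big[Q(u,v)2^{-f(u)}\big]^{\frac1{1+\rho}}\Big)^{1+\rho}.$$
The source function of [1], [3] is $E_{si}(\rho)=\Psi(\rho,0)$.

Let $S$ range over joint laws whose support lies in that of $Q$. For $0<\alpha<\infty$, define
$$E_{si}(\rho,\alpha)=\max_S\frac{\rho H_S(U|V)-D(S\|Q)}{1+D(S_U\|Q_U)/\alpha}.\tag{5}$$
At the endpoints, set $E_{si}(\rho,\infty)=E_{si}(\rho)$ and
$$E_{si}(\rho,0)=\max_{S:\,S_U=Q_U}\{\rho H_S(U|V)-D(S\|Q)\}=\rho\big[H(U)-I_{1/(1+\rho)}\big].$$
Here
$$I_{1/(1+\rho)}=\min_{S:\,S_U=Q_U}\{I_S(U;V)+D(S\|Q)/\rho\}$$
is the Augustin information of order $1/(1+\rho)$; see [19].

Call the source *balanced at $\rho$* if the tilted law
$$S_\rho(u,v)=2^{-E_{si}(\rho)}Q(u,v)^{\frac1{1+\rho}}\Big(\sum_{u'}Q(u',v)^{\frac1{1+\rho}}\Big)^\rho$$
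has $U$-marginal $Q_U$.

**Lemma 1.** Let $\rho>0$.

(a) $\Psi(\rho,f)=\max_S\{\rho H_S(U|V)-D(S\|Q)-\mathbb E_Sf(U)\}$.

(b) $E_{si}(\rho,\alpha)$ is at least $\rho H(U|V)$. It is nondecreasing in $\alpha\in[0,\infty]$ and continuous at both endpoints. For $\alpha<\infty$, it is strictly less than $E_{si}(\rho)$ if and only if the source is not balanced at $\rho$.

(c) If $\alpha\in(0,\infty]$ and $a>E_{si}(\rho,\alpha)$, some $\alpha$-admissible $\tau$ satisfies $\Psi(\rho,a\tau)<0$.

### B. Probability of error with delay

The exponent obtained in [1] is $E_r=\max_{0\le\rho\le1}\{\lambda E_0(\rho)-E_{si}(\rho)\}$.

**Theorem 1 (Error exponent with delay).** Suppose that $0<\rho\le1$ and
$$0<\alpha<\lambda E_0(\rho)-E_{si}(\rho,\alpha).\tag{6}$$
Then there are service times for which the scheme of Section II-C, with $G=-\alpha/\rho$, satisfies
$$P_e(d)\le K2^{-\alpha d}\qquad\text{for all }d\ge0,$$
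for some $K<\infty$. Its $\rho$th moment of computation is bounded.

In particular, every exponent below $E_r$ is achieved. If $E_r>0$ and the source is not balanced at a maximizing $\rho$, an exponent strictly greater than $E_r$ is achieved.

We prove no converse to Theorem 1. It does not improve the cases already solved in [5].

### C. Random variable of computation

**Theorem 2 (All moments of computation).** Let $\gamma>0$ and $\alpha\in(0,\infty]$, and suppose that
$$\lambda E_0(\gamma)>E_{si}(\gamma,\alpha).$$
For every bias with
$$\frac{E_{si}(\gamma,\alpha)-\lambda E_0(\gamma)}{\gamma}<G\le0,\tag{7}$$
there is an $\alpha$-admissible $\tau$ for which the scheme of Section II-C has a bounded $\gamma$th moment of computation and a positive error exponent with delay.

**Theorem 3 (Converse).** Let $\gamma>0$, and consider any sequential system with a bounded $\gamma$th moment of computation. If its buffer exponent is at least $\alpha\in(0,\infty]$, then
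$$\lambda E_0^*(\gamma)\ge E_{si}(\gamma,\alpha).$$
If the system is stable, the same inequality holds with $\alpha=0$.

Define
$$\lambda^*(\gamma,\alpha)=\frac{E_{si}(\gamma,\alpha)}{E_0^*(\gamma)}.$$
Theorems 2 and 3, together with (1) and Lemma 1(b), give the following.

**Corollary 1 (Cutoff rates).** Let $\gamma>0$, and consider sequential systems with $P_e(d)\to0$ and a bounded $\gamma$th moment of computation. The infimum of $\lambda$ over these systems is $\lambda^*(\gamma,0)$. Over those with buffer exponent at least $\alpha\in(0,\infty]$, it is $\lambda^*(\gamma,\alpha)$.

On a noiseless link, the cutoff rate is therefore
$$H(U)-I_{1/(1+\gamma)}.$$
This is strictly below $E_{si}(\gamma)/\gamma$ unless the source is balanced at $\gamma$. There is no conflict with the converse of [12], which concerns branches of equal length.

For small $\alpha$, the same threshold holds when the constraint is placed on the error exponent itself.

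**Theorem 4 (Rate, computation and reliability together).** Let $\gamma>0$, let $\beta$ attain $E_0^*(\gamma)$, and assume that
$$\lambda^*(\gamma,0)\,I(\beta,W)>H(U|V).\tag{8}$$
Then there is $\alpha_0>0$ such that the following holds for $0<\alpha\le\alpha_0$. Among sequential systems with a bounded $\gamma$th moment of computation and error exponent with delay at least $\alpha$, the infimum of $\lambda$ is $\lambda^*(\gamma,\alpha)$.

Condition (8) holds, for example, if $Q(u|v)$ takes two different positive values for some fixed $u$.

We return to the conjecture of [1]. Take a noiseless link and $\alpha=\infty$, so that $\tau\equiv1$. For every $\gamma>0$, Theorem 2 bounds the $\gamma$th moment whenever
$$E_{si}(\gamma)/\gamma<G_0\le R.$$
Thus the conjectured rate condition is sufficient, and Theorem 3 shows that it cannot be lowered.

For $\gamma\le1$, [1] permits a wider interval of biases. Without side information, that interval is
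$$E_{si}(\gamma)/\gamma<G_0<(1+\gamma)R-E_{si}(\gamma).\tag{9}$$
This part of the statement does not extend to higher moments.

**Proposition 1.** For every $\gamma>1$, there are a source without side information and a bias $G_0$ such that $R=1>E_{si}(\gamma)/\gamma$ and (9) holds, but the scheme with $\tau\equiv1$ has $\mathbb EN_1^\gamma=\infty$.

### D. Proof outline

A false node reaches the top of the stack only if its metric is at least that of a true node. With variable lengths, the two nodes can be misaligned both in the source sequence and in the channel sequence. We therefore pass to a measure under which the side information, channel outputs and labels are independent. Hölder's inequality then separates the true path from the false ones.

For $\rho\le1$, Jensen's inequality handles the false labels. The probability that an error starting at a node $z$ persists until time $t$ decays exponentially in $t-T(z)$. The bound (4) converts this into decay with delay.

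For higher moments, Jensen's inequality is replaced by a moment inequality on trees. The extra terms involve sums of $2^{\Gamma(w)}$ over a level, and these have mean at most one when $G\le0$.

For the converse, a buffer exponent $\alpha$ forces most length-$n$ strings drawn from $S_U$ to be sent by about time $n(1+D(S_U\|Q_U)/\alpha)$. The decoder must rank them using only the outputs received by then. Arikan's inequality then yields (5).

## IV. Examples

**Example 1.** In the simulations of [1], $U$ is a fair bit and $V$ is its image through a binary symmetric channel with crossover probability $0.1$. The rate and bias are $R=G_0=0.7$, which is the Fano metric up to rounding of branch lengths. This source is balanced. By Theorems 2 and 3, moments are bounded below the positive root of $E_{si}(\gamma)=0.7\gamma$ and unbounded above it. The root is about $1.18$. The value proved in [1] was 1, and the simulated value was about $1.2$.

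**Example 2.** Let $U$ be binary with $\Pr\{U=1\}=0.1$. Let $V$ equal $U$ or an erasure, each with probability $1/2$. Then $H(U|V)\approx0.2345$. With $x=0.9\cdot2^{-f(0)}$ and $y=0.1\cdot2^{-f(1)}$,
$$\Psi(1,f)=\log(x+y+\sqrt{xy}).$$
The rate threshold of [1] for bounded mean computation is $\log1.3\approx0.3785$.

Put $s=(2\sqrt{13}-5)/15$, and choose $f$ so that $x=0.9-s/2$ and $y=0.1-s/2$. Then $\sqrt{xy}=s$ and $\Psi(1,f)=0$. The maximizer in Lemma 1(a), given in (16) below, has marginal $Q_U$. Hence the cutoff rate is $\mathbb Ef(U)\approx0.3036$. More than half of the gap to $H(U|V)$ is removed.

**Example 3.** Send the source of Example 2 over a binary erasure channel with erasure probability $1/2$, using $\lambda=2$ and uniform $\beta$. The maximizing $\rho$ is 1, and
$$E_r=2\log(4/3)-\log1.3\approx0.4516.$$
The service times $\tau(0)=0.8$ and $\tau(1)=2.37$ are $0.477$-admissible, and $\Psi(1,0.353\,\tau)<0$. With $G=-0.477$, Lemmas 3 and 5 below give error exponent at least $0.477$ and bounded mean computation.

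## V. Conclusion

For the sequential systems of Definition 3, we have found the cutoff rate for every positive moment of computation and every buffer exponent. For unbalanced sources, buffering strictly lowers the cutoff rate and strictly improves a positive random coding exponent with delay.

We have not decided what happens exactly at the threshold, or how far the range of $\alpha$ in Theorem 4 extends. The proof for $\gamma>1$ uses full independence of the labels, so it does not cover linear convolutional ensembles.

## VI. Appendix: Proofs

### A. Error events

In Subsections A–C, put $b=-G/\lambda\ge0$. Lemmas 2, 3 and 5 assume that $\rho>0$, $\theta\ge0$ and $\tau$ satisfy
$$\psi\triangleq\Psi(\rho,\lambda\theta\tau)<0,\qquad\theta+\rho b\le E_0(\rho).\tag{10}$$
Write
$$p=1+\rho,\qquad c=E_0(\rho)+b-\theta,\qquad L=\max\{1,\max_u\tau(u)\}.$$
Then $c\ge pb\ge0$. The letter $K$ denotes finite constants that depend only on the source, the channel and these parameters.

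For a descendant $w$ of $z$, let $\Gamma(z,w)$ be the sum of the terms of (3) belonging to the branches from $z$ to $w$. Say that $w$ has *class* $(n,m)$ if $|w|=|z|+n$ and $J(w)=J(z)+m$. By (2), a branch with symbol $u$ advances the clock by between $\tau(u)$ and $L$. Hence
$$\lambda\sum_{k=|z|+1}^{|w|}\tau(w_k)-1\le m\le\lambda Ln+1.\tag{11}$$
Define
$$Z_z(n,m)=\sum_{w\text{ of class }(n,m)}2^{\Gamma(z,w)/p}.$$

Fix $i$ and condition on $U_1^{i-1}=z$. Let $Z'(n,m)$ be the part of this sum over $\mathcal C_i$, and put
$$\Delta=\inf_{k\ge i}\Gamma(z,U_1^k).$$

The stack always contains exactly one true node. Once $z$ has been removed, that node has depth at least $i$. Also, $\Gamma(z)$ is finite almost surely. So a node $w\in\mathcal C_i$ can reach the top only if $\Gamma(z,w)\ge\Delta$. It follows that
$$\#\{w\in\mathcal C_i\text{ of class }(n,m)\text{ that ever reach the top}\}\le2^{-\Delta/p}Z'(n,m).\tag{12}$$
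Let $B(n,m)$ be the $\rho$th moment of the right side, given $U_1^{i-1}=z$.

Under the *reference measure*, let the $V_k$ have law $Q_V$, the $Y_j$ law $P$, and the label symbols law $\beta$, all independently. Write $\bar{\mathbb E}$ for its expectation and $\|\cdot\|$ for its $L^p$ norm. Let $\mathcal G$ be generated by all the $V_k$ and $Y_j$, and put
$$M_z(n,m)=\bar{\mathbb E}[Z_z(n,m)\mid\mathcal G].$$

**Lemma 2.** For all $z$ and all $n,m\ge0$,
$$\|M_z(n,m)\|^p\le2^{\theta+n\psi-cm}.\tag{13}$$
Moreover, there is a $\mathcal G$-measurable $A_z\ge0$ with $\|A_z\|\le K$ such that
$$B(n,m)\le\bar{\mathbb E}\Big[A_z\,\bar{\mathbb E}\big[Z_z(n,m)^\rho\mid\mathcal G\big]\Big].\tag{14}$$

*Proof.* Let $g(y)=\sum_x\beta(x)(W(y|x)/P(y))^{1/p}$, so that $\bar{\mathbb E}\,g(Y_j)^p=2^{-E_0(\rho)}$. Averaging over the labels gives
$$M_z(n,m)=2^{-bm/p}\prod_{j=J(z)+1}^{J(z)+m}g(Y_j)\ \sum_{w\text{ of class }(n,m)}\ \prod_{k=|z|+1}^{|z|+n}Q(w_k|V_k)^{1/p}.$$
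Multiply the summand for $w$ by $2^{\theta(m+1-\lambda\sum_k\tau(w_k))/p}$, which is at least 1 by (11). Then extend the sum to all descendants of depth $|z|+n$. This bounds the sum over $w$ by
$$2^{\theta(m+1)/p}\prod_k\sum_u\big[Q(u|V_k)2^{-\lambda\theta\tau(u)}\big]^{1/p}.$$
Taking $p$th moments and using independence proves (13).

For (14), start from
$$2^{-\rho\Delta/p}\le\sum_{k\ge i}2^{-\rho\Gamma(z,U_1^k)/p}.$$
Fix a proper descendant $w$ of $z$, of class $(n',m')$, and restrict to the event that $w$ is on the true path. This event determines $\mathcal C_i$. Consider the following variables:

- the side information after position $|z|$;
- the channel outputs after position $J(z)$;
- the labels from $z$ to $w$;
- the labels on branches leading into nodes of $\mathcal C_i$.

Their joint subprobability law on this event has density
$$\prod_{k=|z|+1}^{|w|}Q(w_k|V_k)\prod_{j=J(z)+1}^{J(w)}\frac{W(Y_j|x_j)}{P(Y_j)}=2^{\Gamma(z,w)+bm'}$$
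with respect to the reference measure. Outputs after $J(w)$ contribute no factor. Indeed, given the whole source sequence, they are produced by fresh true-path labels. They are therefore IID with law $P$ and independent of the other listed variables.

The contribution of $w$ to the bound on $B(n,m)$ is thus
$$\bar{\mathbb E}\big[2^{bm'}2^{\Gamma(z,w)/p}Z'(n,m)^\rho\big].$$
Given $\mathcal G$, the last two factors depend on disjoint sets of labels and are independent. Factor the conditional expectation, use $Z'\le Z_z$, and sum over $w$. This gives (14) with
$$A_z=\sum_{n'\ge1}\sum_{m'}2^{bm'}M_z(n',m').$$
By (11), (13) and $c\ge pb$,
$$\|A_z\|\le\sum_{n'\ge1}(\lambda Ln'+2)\,2^{(\theta+n'\psi)/p}<\infty.$$
The same calculation with $Z'$ replaced by 1 shows that $\Delta>-\infty$ almost surely, so (12) is well defined. ∎

If $\rho\le1$, Jensen's inequality bounds the inner expectation in (14) by $M_z(n,m)^\rho$. Hölder's inequality then gives
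$$B(n,m)\le\|A_z\|\,\|M_z(n,m)\|^\rho\le K2^{\rho(n\psi-cm)/p}.\tag{15}$$

### B. Probability of error

**Lemma 3.** Assume (10) with $\rho\le1$, and put $\eta=\lambda\rho c/p$. If $0<\alpha\le\eta$ and $\tau$ is $\alpha$-admissible, then $P_e(d)\le K2^{-\alpha d}$.

*Proof.* Let $w$ be the output at time $t=n_0+d$. Some child of $w$ has clock greater than $t$, so $T(w)>t-L$. An error in $U_1^{n_0}$ can occur in two ways.

First, $w$ may be a proper prefix of $U_1^{n_0}$. Then $T(U_1^{n_0})>n_0+d-L$. By (4), this has probability at most $K2^{-\alpha d}$.

Second, $w$ may lie in $\mathcal C_i$ for some $i\le n_0$. Given $U_1^{i-1}=z$, its class $(n,m)$ then satisfies
$$m>\lambda(t-L-T(z))-1.$$
By (12) and Markov's inequality, a given class contains a node of $\mathcal C_i$ that reaches the top with probability at most $B(n,m)$. There are at most $\lambda Ln+2$ classes for each $n$. Summing (15) gives
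$$\Pr\{w\in\mathcal C_i\mid U_1^{i-1}=z\}\le\min\{1,K2^{-\eta(t-T(z))}\}\le K2^{-\alpha(t-T(z))},$$
where we take $K\ge1$. Averaging over $z$ with (4) gives $K2^{-\alpha(t-i+1)}$. The sum over $i\le n_0$ is at most $K2^{-\alpha d}$, uniformly in $n_0$. ∎

*Proof of Theorem 1.* Put $a=\lambda E_0(\rho)-\alpha$. By (6) and Lemma 1(c), there is an $\alpha$-admissible $\tau$ with $\Psi(\rho,a\tau)<0$. Take $\theta=a/\lambda$ and $b=\alpha/(\lambda\rho)$. Then (10) holds and $\eta=\alpha$. Lemma 3 gives the error bound, and Lemma 5 below gives the moment bound.

Let $\rho$ attain $E_r>0$. By Lemma 1(b), every $\alpha\in(0,E_r)$ satisfies (6). If the source is not balanced at $\rho$, then
$$\lambda E_0(\rho)-E_{si}(\rho,2E_r)>E_r.$$
By monotonicity, (6) then holds for all $\alpha$ slightly greater than $E_r$. ∎

### C. Random variable of computation: achievability

The next inequality is a finite-depth relative of the moment criteria for multiplicative cascades due to Kahane and Peyrière [21] and Falconer [22]. We give a direct proof.

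**Lemma 4.** Consider a finite rooted tree with all leaves at depth $n$ and independent, finitely valued branch labels. Give each leaf $l$ a weight $\xi_l\ge0$ that depends only on the labels along its path. For a node $w$, let $X_w$ be the total weight of the leaves at or below $w$. Let $\mathcal F_w$ be generated by the labels on the path to $w$, and put $\mu_w=\mathbb E[X_w\mid\mathcal F_w]$. Then, for $p>1$, the total weight $X$ satisfies
$$\mathbb EX^p\le(n+1)^{p^2-1}\sum_w\mathbb E\mu_w^p.$$

*Proof.* For $w$ on the path to a leaf $l$, let $X_{w,l}$ be the weight of the leaves whose last common node with $l$ is $w$. In particular, $X_{l,l}=\xi_l$. These $n+1$ terms sum to $X$, so
$$X^p=\sum_l\xi_lX^{p-1}\le(n+1)^{p-1}\sum_l\ \sum_{w\text{ on the path to }l}\xi_lX_{w,l}^{p-1}.$$
Given $\mathcal F_w$, the variables $\xi_l$ and $X_{w,l}$ are independent. Since $X_{w,l}\le X_w$,
$$\mathbb E[\xi_lX_{w,l}^{p-1}]\le\mathbb E\big[\mathbb E[\xi_l\mid\mathcal F_w]\,X_w^{p-1}\big].$$
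Sum over $l$ and apply Hölder's inequality:
$$\mathbb EX^p\le(n+1)^{p-1}\sum_w\mathbb E[\mu_wX_w^{p-1}]\le(n+1)^{p-1}\Big(\sum_w\mathbb E\mu_w^p\Big)^{1/p}\Big(\sum_w\mathbb EX_w^p\Big)^{1-1/p}.$$
On each level the $X_w$ sum to $X$, so $\sum_wX_w^p\le(n+1)X^p$. Substituting and rearranging proves the lemma. ∎

**Lemma 5.** Under (10), the $\rho$th moment of computation is bounded.

*Proof.* We first show that $B(n,m)\le K2^{-\epsilon n}$ for some $\epsilon>0$. For $\rho\le1$, this follows from (15).

Let $\rho>1$, and abbreviate $Z=Z_z(n,m)$ and $M=M_z(n,m)$. Apply Lemma 4, conditionally on $\mathcal G$, to the $n$ levels below $z$. Leaves outside class $(n,m)$ receive weight zero. For a node $w$ of class $(n',m')$,
$$\mu_w=2^{\Gamma(z,w)/p}M_w(n-n',m-m'),$$
where the last factor is zero if $m'>m$.

The two factors depend on disjoint coordinates, so they are independent under the reference measure. By (13), the second has $p$th moment at most $2^\theta$. For the first, $b\ge0$ gives
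$$\bar{\mathbb E}\,2^{\Gamma(z,w)}=2^{-bm'}\prod_{k=|z|+1}^{|w|}Q(w_k)\le\prod_{k=|z|+1}^{|w|}Q(w_k).$$
These products sum to one on each level. Hence
$$\bar{\mathbb E}Z^p\le2^\theta(n+1)^{p^2}.$$

Since $Z^\rho=Z^{1/\rho}(Z^p)^{1-1/\rho}$, the conditional Hölder inequality gives
$$\bar{\mathbb E}[Z^\rho\mid\mathcal G]\le M^{1/\rho}\,\bar{\mathbb E}[Z^p\mid\mathcal G]^{1-1/\rho}.$$
Insert this in (14). Apply Hölder's inequality with reciprocal exponents $1/p$, $1/(\rho p)$ and $1-1/\rho$, which sum to one:
$$B(n,m)\le\|A_z\|\,\|M\|^{1/\rho}(\bar{\mathbb E}Z^p)^{1-1/\rho}\le K(n+1)^{p^2}2^{n\psi/(\rho p)}.$$
Since $\psi<0$, this is the required exponential decay.

Every examined node of $\mathcal C_i$ is a child of $z$ or of a removed node of $\mathcal C_i$. By (12),
$$N_i\le|\mathcal U|\Big(1+\sum_{n\ge1}\ \sum_{0\le m\le\lambda Ln+1}2^{-\Delta/p}Z'(n,m)\Big).$$
Use subadditivity of $x^\rho$ if $\rho\le1$, and Minkowski's inequality if $\rho>1$. The resulting series converges, with a bound independent of $i$ and $z$. ∎

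*Proof of Theorem 2.* By (7), we can choose $a$ with
$$E_{si}(\gamma,\alpha)<a<\lambda E_0(\gamma)+\gamma G.$$
Take $\tau$ from Lemma 1(c) and put $\theta=a/\lambda$. Then (10) holds at $\rho=\gamma$, with $\theta+\gamma b<E_0(\gamma)$. Lemma 5 bounds the moment.

For the error exponent, put $\rho=\min\{1,\gamma\}$ and $s=\rho/\gamma\le1$. Lemma 1(a) and $D(S\|Q)\ge0$ give
$$\Psi(\rho,sa\tau)\le s\Psi(\gamma,a\tau)<0.$$
Concavity of $E_0$ gives
$$s\theta+\rho b<sE_0(\gamma)\le E_0(\rho).$$
So (10) also holds for the pair $(\rho,s\theta)$, and the corresponding $\eta$ is positive. Lemma 3 gives an exponent of at least $\min\{\alpha,\eta\}$. ∎

### D. Random variable of computation: converse

We use two published results. Let $\gamma>0$ and $p=1+\gamma$.

- **Guessing inequality** [11]. Suppose $X$ takes at most $k$ values, and these are ranked $1,2,\dots$ as a function of an observation $Y$. Then
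$$\mathbb E\,\mathrm{rank}(X)^\gamma\ge(1+\ln k)^{-\gamma}\sum_y\Big(\sum_x\Pr\{X=x,Y=y\}^{1/p}\Big)^p.$$
By homogeneity, this also holds for subprobability laws.
- **Parallel channels** [20, Sec. 5.6]. For any input law on $m$ uses of $W$, Gallager's function at $\gamma$ is at most $mE_0^*(\gamma)$.

*Proof of Theorem 3.* By Lemma 1(b), it suffices to treat $\alpha<\infty$. Fix $S$ and $\epsilon>0$. If $\alpha>0$, put $\delta=D(S_U\|Q_U)/\alpha+\epsilon$. If $\alpha=0$, require $S_U=Q_U$ and put $\delta=\epsilon$. Let
$$\mathcal A_n=\{w\in\mathcal U^n:T(w)\le(1+\delta)n\},\qquad m=\lfloor\lambda(1+\delta)n\rfloor.$$

*Step 1: $S_U^n(\mathcal A_n)\to1$.* For $\alpha=0$, this follows from stability. For $\alpha>0$, write $D_U=D(S_U\|Q_U)$. The buffer exponent gives
$$Q_U^n(\mathcal A_n^c)\le2^{-n(D_U+\alpha\epsilon)+o(n)}.$$
Therefore
$$S_U^n(\mathcal A_n^c)\le S_U^n\Big\{\log\frac{S_U^n}{Q_U^n}>n\big(D_U+\tfrac{\alpha\epsilon}2\big)\Big\}+2^{n(D_U+\alpha\epsilon/2)}Q_U^n(\mathcal A_n^c).$$
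Both terms tend to zero, the first by the law of large numbers.

*Step 2: the decoder ranks $\mathcal A_n$.* Run the stack algorithm to exhaustion on the finite tree formed by $\mathcal A_n$ and its prefixes. Rank the members of $\mathcal A_n$ in order of removal. For a given code, this ranking depends only on $(V_1^n,Y_1^m)$.

The actual decoder removes nodes of this finite tree in the same order. Indeed, each such node it removes is the best one of them on its stack, and each enters the stack only when its parent is removed. Consequently, on the event $U_1^n\in\mathcal A_n$,
$$1+N_1+\dots+N_n\ge\mathrm{rank}(U_1^n).$$
This remains true if $U_1^n$ is never removed. In that case the decoder takes infinitely many steps within $\mathcal C_1\cup\dots\cup\mathcal C_n$.

*Step 3: the rank is large.* Condition on the code and on the source after time $n$. The first $m$ channel inputs are then a function $x(w)$ of $w=U_1^n$. The guessing inequality gives
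$$\mathbb E[\mathrm{rank}(U_1^n)^\gamma;\,U_1^n\in\mathcal A_n]\ge(1+n\ln|\mathcal U|)^{-\gamma}\sum_{v,y}\Big(\sum_{w\in\mathcal A_n}\big[Q^n(w,v)W^m(y|x(w))\big]^{1/p}\Big)^p.$$
For each $v$, the weights $Q^n(w,v)^{1/p}$, if not all zero, induce an input law after normalization. By the parallel-channel result, the sum over $v,y$ is at least
$$2^{-mE_0^*(\gamma)}\,\Sigma_n,\qquad\text{where}\quad\Sigma_n=\sum_v\Big(\sum_{w\in\mathcal A_n}Q^n(w,v)^{1/p}\Big)^p.$$
This bound does not depend on the conditioning.

Let $\tilde S$ be $S^n$ conditioned on $U_1^n\in\mathcal A_n$. The calculation proving Lemma 1(a), applied on $\mathcal A_n\times\mathcal V^n$, gives
$$\log\Sigma_n\ge\gamma H_{\tilde S}(U_1^n|V_1^n)-D(\tilde S\|Q^n).$$
Conditioning on the indicator of $\mathcal A_n$ shows that
$$nH_S(U|V)\le1+H_{\tilde S}(U_1^n|V_1^n)+S_U^n(\mathcal A_n^c)\,n\log|\mathcal U|.$$
Also, $\log(S^n/Q^n)$ is $O(n)$ on the support of $S^n$. Step 1 therefore gives $D(\tilde S\|Q^n)=nD(S\|Q)+o(n)$.

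Combining these bounds,
$$\mathbb E(1+N_1+\dots+N_n)^\gamma\ge2^{n[\gamma H_S(U|V)-D(S\|Q)-\lambda(1+\delta)E_0^*(\gamma)]-o(n)}.$$
The left side is at most $(n+1)^\gamma(1+n\sup_i\mathbb EN_i^\gamma)$, which grows polynomially. So the bracket is not positive. Let $\epsilon\to0$ and maximize over $S$. ∎

### E. Existence of suitable service times

*Proof of Lemma 1.* (a) Put $p=1+\rho$ and $h(u,v)=[Q(u,v)2^{-f(u)}]^{1/p}$. The objective equals
$$p\big[H_S(U|V)+\mathbb E_S\log h(U,V)\big]+H_S(V).$$
By Gibbs' inequality, the bracket is at most $\mathbb E_S\log\sum_uh(u,V)$. A second application bounds the whole expression by $\Psi(\rho,f)$. Equality holds only for
$$S(u,v)=2^{-\Psi(\rho,f)}h(u,v)\Big(\sum_{u'}h(u',v)\Big)^\rho,\tag{16}$$
and this law attains it.

(b) Taking $S=Q$ gives the lower bound, which is positive. So only positive numerators matter in (5), and monotonicity follows. Taking $S=S_\rho$ gives continuity at $\infty$.

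The numerator in (5) is bounded above, so the maximizers have $D(S_U\|Q_U)=O(\alpha)$ as $\alpha\to0$. Every limit point thus has $S_U=Q_U$. Continuity of the numerator gives continuity at 0.

For finite $\alpha$, equality with $E_{si}(\rho)$ requires both the largest possible numerator and $S_U=Q_U$. By (16), the first requirement forces $S=S_\rho$. So equality holds exactly when the source is balanced.

(c) For $\alpha=\infty$, take $\tau\equiv1$, which gives $\Psi(\rho,a\tau)=E_{si}(\rho)-a<0$.

Otherwise put $a_0=E_{si}(\rho,\alpha)>0$. The concave function
$$\phi(S)=\rho H_S(U|V)-D(S\|Q)-a_0\big(1+D(S_U\|Q_U)/\alpha\big)$$
has maximum zero, attained at some $S^*$.

The law $S^*$ has the same support as $Q$. If it did not, mixing in a fraction $\epsilon$ of $Q$ would increase $-D(S\|Q)$ by order $\epsilon\log(1/\epsilon)$. The other terms are bounded and concave, so they would lose only $O(\epsilon)$.

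Define
$$\tau_0(u)=1+\frac1\alpha\log\frac{S^*_U(u)}{Q(u)},$$
so that $\sum_uQ(u)2^{\alpha(\tau_0(u)-1)}=1$. The objective in (a), with $f=a_0\tau_0$, equals
$$\phi(S)+\frac{a_0}{\alpha}D(S_U\|S_U^*).$$
Both terms vanish and are stationary at the relative interior point $S^*$. The objective in (a) is concave, so $S^*$ maximizes it and $\Psi(\rho,a_0\tau_0)=0$.

Now (16) gives $S^*(u,v)\ge Q(u,v)2^{-a_0\tau_0(u)}$. Summing over $v$ yields $\alpha(\tau_0(u)-1)\ge-a_0\tau_0(u)$. Thus
$$\tau_0(u)\ge\frac{\alpha}{\alpha+a_0}>0.$$
Finally, take $\tau=s\tau_0$ with $a_0/a<s<1$. Then $\kappa<1$ and $\Psi(\rho,a\tau)<0$. ∎

### F. Error exponent with the Fano metric

*Proof of Theorem 4.* The lower bound on $\lambda$ follows from (1) and Theorem 3.

For achievability, put $\lambda_0=\lambda^*(\gamma,0)>0$ and $\Lambda=\lambda^*(\gamma,\infty)+1$. The set
$$\mathcal L=\{\ell:\mathcal U\to[0,\infty)\ :\ \lambda_0\le\mathbb E\ell(U)\le\Lambda\}$$
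is compact. By (8), we can choose $r$ with $H(U|V)/\lambda_0<r<I(\beta,W)$.

The function $\Psi(\rho,\rho r\ell)$ is smooth in $(\rho,\ell)$ and vanishes at $\rho=0$. For $\ell\in\mathcal L$, its derivative in $\rho$ there is
$$H(U|V)-r\,\mathbb E\ell(U)\le H(U|V)-r\lambda_0<0.$$
Hence there is a single $\rho_0\in(0,1]$ such that
$$\Psi(\rho_0,\rho_0r\ell)<0\ \text{ for all }\ell\in\mathcal L,\qquad E_0(\rho_0)>\rho_0r.$$
Set
$$\alpha_0=\frac{\lambda_0\rho_0\,(E_0(\rho_0)-\rho_0r)}{1+\rho_0}.$$

Let $0<\alpha\le\alpha_0$ and $\lambda^*(\gamma,\alpha)<\lambda\le\Lambda$, and take $G=0$. Lemma 1(c) gives an $\alpha$-admissible $\tau$ with $\Psi(\gamma,\lambda E_0(\gamma)\tau)<0$. Lemma 5, with $\theta=E_0(\gamma)$, bounds the $\gamma$th moment.

Restricting Lemma 1(a) to $S_U=Q_U$ shows that $\lambda\mathbb E\tau(U)>\lambda_0$. Admissibility gives $\lambda\mathbb E\tau(U)\le\Lambda$. So $\lambda\tau\in\mathcal L$. Lemma 3 now applies with $\rho=\rho_0$ and $\theta=\rho_0r$, for which $\eta\ge\alpha_0$. It gives $P_e(d)\le K2^{-\alpha d}$.

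It remains to check the sufficient condition for (8). Suppose that $Q(u|v)>Q(u|v')>0$. Starting from $Q$, move mass $\epsilon$ from $(u,v)$ to $(u,v')$. This preserves $Q_U$ and increases $\gamma H_S(U|V)-D(S\|Q)$ by
$$\epsilon\gamma\log\frac{Q(u|v)}{Q(u|v')}+O(\epsilon^2).$$
Thus $E_{si}(\gamma,0)>\gamma H(U|V)$. Since $E_0^*(\gamma)\le\gamma I(\beta,W)$, condition (8) follows. ∎

### G. A bias that is too large

The example uses a false path whose metric first climbs and then supports many descendants. This mechanism is familiar from killed branching random walks [23].

*Proof of Proposition 1.* Put $p=1+\gamma$ and choose $G_0\in(p/\gamma,p)$. Choose $\delta>0$ with
$$p\log(1+\delta)<\min\{\gamma,\ p-G_0\}.$$
For large $k$, let $\mathcal U=\{0,\dots,k\}$. Set $Q(u)=(\delta/k)^p$ for $u\ge1$, and put the remaining mass on 0. Then $E_{si}(\gamma)\le p\log(1+\delta)$. So $R=1>E_{si}(\gamma)/\gamma$ and (9) holds.

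Call a path *surviving* if its labels match the received bits. On such a path, symbol 0 raises the metric by $h_+=G_0+\log Q(0)$. Any other symbol lowers it by $h_-=p\log(k/\delta)-G_0$. As $k\to\infty$,
$$\gamma\,\frac{h_+}{h_-}\log\frac{k+1}2\longrightarrow\frac{\gamma G_0}p>1.\tag{17}$$
Fix $k$ so that $h_+,h_->0$ and the left side of (17) exceeds 1.

Consider the event that $U_1=1$ and the false path $0^n$ survives. Its probability is $Q(1)2^{-n}$. Put $m=\lfloor nh_+/h_-\rfloor$. Every surviving node $m$ levels below $0^n$ has nonnegative metric along its whole path. The true node at depth one has metric $-h_-<0$. So either all these nodes are examined before that true node is removed, or it is never removed and $N_1=\infty$.

The conditional mean number of these nodes is $((k+1)/2)^m$. Jensen's inequality gives
$$\mathbb EN_1^\gamma\ge Q(1)\,2^{-n}\Big(\frac{k+1}2\Big)^{\gamma m}.$$
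By the choice of $k$, the right side tends to infinity with $n$. ∎
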